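# The Cost of Optimal Fair Binning: Tight Bounds for Three Groups under the k-Cycle Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

An ε-biased binning cuts a sorted attribute into $k$ intervals so that each group's share of each interval is within ε of its overall share. Asudeh et al. introduced the problem of finding such a binning with the smallest difference between its largest and smallest bucket, and sought an exact algorithm that scales with the number $n$ of tuples.

We show that, under the k-Cycle Hypothesis, this problem needs essentially quadratic time once there are three groups. For every fixed rational $0<\varepsilon<1/6$ and every $\delta>0$, no algorithm solves it in $k^{O(1)}n^{2-\delta}$ time. With four groups and $\varepsilon<1/12$, the bound holds for a constant $k$ depending on δ. We also reduce 4-clique detection on $N$ vertices to binning $O(N^2)$ tuples from four groups into 56 buckets.

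For any constant number of groups, we give a $(1+\eta)$-approximation in $\tilde O(nk/\eta)$ time and an exact algorithm in $\tilde O(n^2)$ time. Neither relaxes the bias constraint. Under the same hypothesis, the resulting exponent of $n$ is optimal for three groups at every accuracy $\eta=n^{-\gamma}$, $0<\gamma\le1$. In contrast, the average deviation from equal bucket size can be minimized exactly in $\tilde O(nk)$ time.

## 1 Introduction

Publishers of data often replace a numerical attribute, such as income, by the name of a range that contains it. If a demographic group is concentrated in a few ranges, the published attribute becomes a proxy for that group. Asudeh, Asoodeh, Asoodeh and Asudeh [1] proposed choosing the ranges so that each mirrors the population up to a tolerance ε, while keeping their sizes as equal as possible.

The main algorithmic concern of [1] is scale. Its dynamic program takes quadratic time, and its local search is exponential in the number of buckets in the worst case. This leaves open whether a fast exact algorithm exists. The following example shows where the difficulty lies.

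> **Example 1.** Write a sorted dataset as a string of red (R) and blue (B) tuples. Concatenate $R^aB^a$ for $a=5,3,2,6,4,20$, and take $k=4$ and $\varepsilon=0$. The possible boundaries are 10, 16, 20, 32 and 40. The most even split of the first 40 tuples into three buckets has sizes $(16,16,8)$. Adding the last bucket, of size 40, gives a size difference of 32. The less even split $(10,10,20)$ gives 30, which is optimal.

The objective thus couples buckets that lie far apart. We show that this coupling, together with the bias constraints, can express cycle detection in an arbitrary sparse directed graph.

The obstacle is that a dataset is only a string over three letters, and every position in it is a legal boundary. We therefore design buckets that meet the bias threshold with equality. Such a bucket carries an integer from its left boundary to its right boundary without error. Sequences of these buckets implement a routing network, which in turn implements the graph. The objective then tests whether a walk ends where it began.

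Our main result is the resulting lower bound (Theorem 8). We complement it with algorithms that match its exponent at every polynomial accuracy. Table 1 lists the results.

**Table 1: Summary of the results.** The lower bounds hold for every fixed rational $\varepsilon>0$ below $1/6$ (three groups) or $1/12$ (four groups), with $0<\gamma\le1$ and $\delta>0$. The case $\gamma=1$ is exact optimization.

| Task | Groups | Buckets | Result | Assumption |
|---|---|---|---|---|
| Exact | any constant | any | $\tilde O(n^2)$ time | none |
| Factor $1+\eta$ | any constant | any | $\tilde O(nk/\eta)$ time | none |
| Minimum price of fairness | any constant | any | $\tilde O(nk)$ time | none |
| Factor $1+n^{-\gamma}$ | 3 | $O(\log n)$ | not in $k^{O(1)}n^{1+\gamma-\delta}$ time | k-Cycle |
| Factor $1+n^{-\gamma}$ | 4 | constant, depending on δ and γ | not in $O(n^{1+\gamma-\delta})$ time | k-Cycle |
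| Exact | 4 | 56 | solves 4-clique on $\Theta(\sqrt n)$ vertices | none |

## 2 Preliminary

### 2.1 Data Model

A dataset has $n$ tuples sorted by one attribute. Each tuple belongs to one of $\ell$ groups, where $\ell$ is a constant. Let $p_l$ be the overall share of group $l$. The vector $P(i)\in\mathbb Z^\ell$ counts the members of each group among the first $i$ tuples. For a vector $y$, let $s(y)$ be the sum of its entries.

We use the word-RAM model, with ε a ratio of $O(\log n)$-bit integers. The notation $\tilde O$ hides factors $\log^{O(\ell)}n$.

### 2.2 Problem Definition

A *k-binning* is a sequence of boundaries $0=i_0<i_1<\dots<i_k=n$ that does not separate equal attribute values. A bucket $(i,i']$ has count vector $y=P(i')-P(i)$ and size $s(y)$.

**Definition 1 (ε-biased binning [1]).** A bucket is *ε-biased* if $|y_l-p_l\,s(y)|\le\varepsilon\,s(y)$ for every group $l$. A binning is ε-biased if all its buckets are.

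**Problem 1.** Find an ε-biased $k$-binning that minimizes obj, its largest bucket size minus its smallest.

Let OPT be the minimum, with $\mathrm{OPT}=\infty$ if no such binning exists. A *$(1+\eta)$-approximation* returns an ε-biased $k$-binning with $\mathrm{obj}\le(1+\eta)\mathrm{OPT}$ whenever OPT is finite. A finite OPT is an integer below $n$, so a $(1+1/n)$-approximation is exact.

The *price of fairness* [1] of a binning with bucket sizes $n_1,\dots,n_k$ is $\mathrm{PoF}=\frac1k\sum_j|1-kn_j/n|$.

### 2.3 Hardness Assumption

We write $h$ for cycle length, since $k$ counts buckets.

**k-Cycle Hypothesis [2].** For every $\delta>0$ there is an integer $h$ such that no algorithm, even a randomized one, detects a cycle of length $h$ in a directed graph with $m$ edges in $O(m^{2-\delta})$ time.

Call a graph *layered* if its vertices are partitioned into $V_0,\dots,V_{h-1}$ and every edge goes from some $V_i$ to $V_{(i+1)\bmod h}$. For fixed $h$, color-coding reduces $h$-cycle detection to $O(\log m)$ layered instances with at most $m$ edges [4; 3, Lemma 2.2].

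## 3 Scalable Binning Algorithms

Our algorithm has two steps. Step 1 solves the problem with given limits on bucket size. Step 2 searches over the limits.

### 3.1 Step 1: Binning with size limits

Associate with index $i$ the point with the $2\ell+1$ coordinates

$$i,\qquad P_l(i)-(p_l-\varepsilon)i,\qquad (p_l+\varepsilon)i-P_l(i)\qquad(1\le l\le\ell).$$

A bucket $(i,i']$ is ε-biased exactly when each of the last $2\ell$ coordinates of $i$ is at most the corresponding coordinate of $i'$. Hence, given limits $1\le L\le U$, the permitted predecessors of $i'$ are the points in an axis-parallel box.

In constant dimension, a range tree is built in near-linear time and answers box emptiness and box minimum queries in polylogarithmic time [5].

**Lemma 1.** After $\tilde O(n)$ preprocessing, we can find an ε-biased $k$-binning with all sizes in $[L,U]$, or report that none exists, in $\tilde O\big(k+k\min\{n,k(U-L)\}\big)$ time.

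*Proof.* Let $F_j$ be the set of legal boundaries reachable from 0 by exactly $j$ permitted buckets. It lies in $[jL,jU]\cap[0,n]$, which contains at most $1+\min\{n,k(U-L)\}$ integers. Compute $F_j$ by building a range tree on $F_{j-1}$ and making one query per candidate. If $n\in F_k$, trace back a solution. ∎

### 3.2 Step 2: Searching over the limits

Fix $0\le\eta\le1$. For an integer $w\ge0$, the procedure TEST($w$) is as follows.

1. Put $q=\lfloor\eta w\rfloor+1$.
2. For each multiple $L\ge0$ of $q$ in $(n/k-w-q,\ n/k]$, apply Lemma 1 with limits $\max\{L,1\}$ and $L+w+q-1$.
3. Return any binning found. If there is none, fail.

**Theorem 2.** For any constant number of groups and $0<\eta\le1$, Problem 1 has a deterministic $(1+\eta)$-approximation in $\tilde O(nk/\eta)$ time. It can be solved exactly in $\tilde O(\min\{n^2,\ n+k^2\mathrm{OPT}^2\})$ time.

*Proof.* Any binning returned by TEST($w$) has $\mathrm{obj}\le w+q-1\le(1+\eta)w$. Suppose $\mathrm{OPT}\le w$. The smallest size $L^*$ in an optimal binning lies in $[n/k-w,n/k]$, so the test succeeds at $L=q\lfloor L^*/q\rfloor$.

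Try $w=0,1,2,4,\dots$ until a test succeeds. Failure at some $w\ge n$ proves infeasibility, and success at 0 is optimal. Otherwise, bisect between the last failure and the first success until TEST($w-1$) fails and TEST($w$) succeeds. Then $\mathrm{OPT}\ge w$, which gives the approximation factor.

There are $O(\log n)$ tests, all with $w\le2\,\mathrm{OPT}$. Each makes at most $2+\min\{1/\eta,w,n/k\}$ calls to Lemma 1, with $U-L\le2w$. The time bounds follow, taking $\eta=0$ for the exact algorithm. ∎

### 3.3 Extension to the price of fairness

**Theorem 3.** For any constant number of groups, an ε-biased $k$-binning of minimum PoF can be found, if one exists, in $\tilde O(nk)$ time.

*Proof.* Give bucket $(i,i']$ the cost $|n-k(i'-i)|$. Let $C_j(i')$ be the least cost of reaching a legal boundary $i'$ by $j$ ε-biased buckets. A predecessor $i\le i'-n/k$ contributes

$$(C_{j-1}(i)-ki)+(ki'-n),$$

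and any other predecessor contributes

$$(C_{j-1}(i)+ki)+(n-ki').$$

Each of the $nk$ values therefore needs two box minimum queries. ∎

## 4 Encoding Walks as Binnings

In this section ε is a fixed positive rational. Either $\ell=3$ and $\varepsilon<1/6$, or $\ell=4$ and $\varepsilon<1/12$. Implicit constants may depend on ε.

Our datasets have distinct attribute values and equal group sizes. We treat them as strings whose letters are the groups. A bucket is then ε-biased exactly when its count vector lies in the cone

$$K=\{y:\ |y_l-s(y)/\ell|\le\varepsilon\,s(y)\text{ for all }l\}.$$

### 4.1 Step 1: From blueprints to datasets

Choose a positive integer λ such that $\lambda/\ell$ and $\lambda\varepsilon$ are integers. For an integer vector $x$ with sum zero, define

$$[x]=\frac{\lambda}{\ell}(1,\dots,1)+\lambda\varepsilon x,\qquad o=[0].$$

Thus $s([x])=\lambda$. A *direction* is a vector $[x]$ with $x\in\{-1,0,1\}^\ell$. Directions have positive integer entries and lie in $K$. If $f$ is a direction, so is $2o-f$.

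A *gate* is a linear form

$$z_{ab}(y)=2\varepsilon\,s(y)-y_a+y_b\qquad(a\ne b).$$

Note that $z_{ab}([x])=\lambda\varepsilon(2-x_a+x_b)$. Gates have two immediate properties.

* **(G1)** If $y\in K$, then $z_{ab}(y)\ge0$. Equality forces both $y_a=(1/\ell+\varepsilon)s(y)$ and $y_b=(1/\ell-\varepsilon)s(y)$.
* **(G2)** Appending the letter $a$ strictly decreases $z_{ab}$. Appending any other letter strictly increases it.

**Definition 2 (Blueprint).** A *blueprint* of integer width $W\ge1$ consists of nonempty finite *layers* $Y_1,\dots,Y_t\subset\mathbb Z^\ell$, where $t\ge2$. Each layer $j\ge2$ has a direction $f_j$ and a gate $z_j$ with $z_j(f_j)=0$. We put $z_1=z_2$ and require the following.

* **(B1)** Each $Y_j$ is totally ordered coordinatewise and is divided into *blocks* of consecutive elements. The gate $z_j$ is constant on each block. Elements of different blocks of $Y_j$ differ by at least $10W$ in every coordinate.
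* **(B2)** For $j\ge2$ and $y\in Y_{j-1}$, some $y'\in Y_j$ has $z_j(y')=z_j(y)$ and $|s(y')-s(y)|\le W$.
* **(B3)** Each of $Y_1$ and $Y_2$ is a single block, and $|s(y)|\le W$ on $Y_1$.

Let $A$ be the largest absolute entry in any layer, and put $T=10W+3A$. A *route* is a choice of $y_j\in Y_j$ such that, for all $j\ge2$,

$$z_j(y_j)=z_j(y_{j-1})\qquad\text{and}\qquad Tf_j+y_j-y_{j-1}\in K.\tag{1}$$

Its *excesses* are the $t+1$ numbers

$$s(y_1),\quad s(y_2)-s(y_1),\quad\dots,\quad s(y_t)-s(y_{t-1}),\quad -s(y_t).$$

**Lemma 4.** From a blueprint we can build, in $\tilde O(n)$ time, a dataset with equal group sizes and $n=2t\lambda T$ for which the following hold with $k=2t$.

1. Every route gives an ε-biased $k$-binning. Its first $t+1$ buckets have size $\lambda T$ plus the respective excesses. The other buckets have size $\lambda T$.
2. In every ε-biased $k$-binning with $\mathrm{obj}\le W$, the first $t$ buckets are those of a route.

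*Proof.* **The dataset.** Put $c_1=To$ and $c_j=c_{j-1}+Tf_j$. The *marks* of layer $j$ are the vectors $c_j+y$ with $y\in Y_j$.

List the vector 0, the marks of layers $1,\dots,t$ in order, and then $c_t+To$. Extend the list by successively adding $T(2o-f_j)$ for $j=2,\dots,t$. The list increases coordinatewise and ends at $2tTo$.

We build a string in which every listed vector is a prefix count. The groups then have equal sizes, and the mark $c_j+y$ is at position $j\lambda T+s(y)$. Only the order of the letters between consecutive listed vectors remains to be chosen.

The *level* of a block is the common value of its gate on its marks. Its *zone* extends from $5W$ positions before its first mark to $5W$ positions after its last. For a block in a layer $j\ge2$ with gate $z_{ab}$, arrange the letters as follows.

* Put $5W$ copies of $b$ just before its first mark.
* Between consecutive marks, put all copies of $a$ first.
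* Put $5W$ copies of $a$ just after its last mark.

For layer 1, use $a$ before the block, use $b$ after it, and put the copies of $a$ last between marks. There are enough letters: by (B1) and $T-2A\ge10W$, the gap on each side of every block contains at least $10W$ copies of each letter.

By (G2), we obtain the following property.

> (∗) In the zone of a block of layer $j\ge2$, the value $z_j(P(i))$ is at most the level. In the zone of layer 1, the value $z_1(P(i))$ is at least the level. In both cases, equality holds only at the block's marks.

**Part 1.** Cut at the marks $c_j+y_j$ and at the listed vectors after layer $t$. Buckets $2,\dots,t$ lie in $K$ by (1). Buckets after number $t+1$ are multiples of directions.

Buckets 1 and $t+1$ have the form $To\pm y$. Each of their entries differs from their average entry by at most $2A$. Since $\lambda\varepsilon\ge1$, their size times ε is at least $T-A\ge2A$. So these two buckets also lie in $K$.

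**Part 2.** The average bucket size is $\lambda T$, so every size is within $W$ of $\lambda T$. By (B2) and (B3), boundary $i_1$ is within $2W$ of a mark of layer 1, and $i_2$ is within $4W$ of a mark of layer 2. These two blocks have the same level. By (G1) and (∗),

$$0\le z_2(P(i_2)-P(i_1))\le0.$$

Both boundaries are therefore marks, and (1) holds for $j=2$.

Now let $3\le j\le t$, and suppose $P(i_{j-1})=c_{j-1}+y$ with $y\in Y_{j-1}$. Choose $y'$ by (B2). Boundary $i_j$ is within $2W$ of the mark $c_j+y'$, so it lies in the zone of that mark's block. The level of this block is $z_j(P(i_{j-1}))$, because $z_j(f_j)=0$. Again (G1) and (∗) force $P(i_j)$ to be a mark of the block, and (1) holds. Induction completes the proof. ∎

### 4.2 Step 2: A blueprint for three groups

Let $E_1,\dots,E_H$ be relations on $\{0,\dots,M\}$, where $M\ge1$. A *walk* is a sequence $v_0,\dots,v_H$ with $(v_{i-1},v_i)\in E_i$ for all $i$. Its *gap* is $|v_0-v_H|$. The *shifts* of a relation are the distinct values of $v'-v$ over its pairs $(v,v')$.

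**Lemma 5.** Suppose each $E_i$ is nonempty and has at most three shifts. In $\tilde O(HM)$ time we can build a three-group instance with $k=O(H)$ and $M\le n=O(HM)$ such that:

* if walks exist and their least gap is Γ, then $\mathrm{OPT}=\lambda(20M+\Gamma)$;
* if no walk exists, then $\mathrm{OPT}>21\lambda M$.

*Proof.* **Coordinates.** We use the directions

$$r_1=[0,1,-1],\qquad r_2=[-1,0,1],\qquad r_3=[1,-1,0],$$

with respective gates $\zeta_1=z_{23}$, $\zeta_2=z_{31}$ and $\zeta_3=z_{12}$. Then $\zeta_i(r_i)=0$, and $\zeta_i(r_j)=3\lambda\varepsilon$ for $j\ne i$. In particular, the $r_i$ form a basis.

Write $\langle x_1,x_2,x_3\rangle=\sum_i x_ir_i$. In these coordinates, $\zeta_i$ is $3\lambda\varepsilon$ times the sum of the two coordinates other than $x_i$.

With three groups, two shares determine the third. By (G1), a vector of $K$ on which $\zeta_i$ vanishes is therefore a multiple of $r_i$. Consequently, **a route step in direction $r_i$ changes only coordinate $i$.** Its excess is λ times that change. Conversely, any change of coordinate $i$ by less than $T$ in absolute value satisfies (1).

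Since $\varepsilon<1/6$, the entries of each $r_i$ exceed $\lambda/6$. Also, the vectors

$$\langle1,1,-1\rangle=[-2,2,0],\quad \langle-1,1,1\rangle=[0,-2,2],\quad \langle1,-1,1\rangle=[2,0,-2]\tag{2}$$

have all entries strictly between 0 and $2\lambda/3$.

**Reflections.** A *stage* consists of three partial maps of $\{0,\dots,M\}$ to itself,

$$v\mapsto v'=\kappa_b-v\qquad(v\in X_b,\ \ b=0,1,2),$$

with nonempty domains $X_b$. It represents the union of these maps.

Each relation $E_i$ is a composition of two stages. Let $\sigma_0,\sigma_1,\sigma_2$ be its shifts, repeated if necessary. The first stage maps every $v$ to $M-v$. The second has $\kappa_b=M+\sigma_b$ and $X_b=\{M-v:(v,v+\sigma_b)\in E_i\}$.

**Layers.** Put $W=30\lambda M$ and $J=500$. The *base layer* is $\{\langle v,v,-v\rangle:0\le v\le M\}$.

A *meter* follows a base layer. It consists of the three layers

$$\langle2v-10M,\ v,\ -v\rangle,\qquad\langle3v,\ v,\ -v\rangle,\qquad\langle v,\ v,\ -v\rangle\qquad(0\le v\le M),$$

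all with direction $r_1$.

A *switch* for a stage also follows a base layer. It consists of the layers below. In each of them, $b$ ranges over $\{0,1,2\}$, and the elements with a given $b$ form *lane* $b$.

| Layers | Elements | Range of $v$ | Direction |
|---|---|---|---|
| spread, $i=1,\dots,J$ | $\langle v+4biM,\ v,\ -v\rangle$ | $X_b$ | $r_1$ |
| first turn | $\langle v+4bJM,\ v',\ -v\rangle$ | $X_b$ | $r_2$ |
| second turn | $\langle v+4bJM,\ v',\ -v'\rangle$ | $X_b$ | $r_3$ |
| gather, $i=J-1,\dots,0$ | $\langle v+4biM,\ v,\ -v\rangle$ | $0,\dots,M$ | $r_1$ |

Meters and switches both end in a base layer. The blueprint consists of a base layer, a meter, the $2H$ switches, and another meter. In a turn layer, each lane is a block. Every other layer is a single block.

For the checks below, give turn layers the index $i=J$. Give base and meter layers the index $i=0$, with all three lanes identical.

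**Condition (B1).** Within a lane, increasing $v$ by one adds a fixed vector. This is either plus or minus a vector of (2), or such a vector plus a positive multiple of $r_1$. Each lane is therefore totally ordered.

In a spread or gather layer with $i\ge1$, an element of a higher lane exceeds an element of a lower lane in every entry. Indeed, each entry of the difference is greater than

$$4M\cdot\lambda/6-M\cdot2\lambda/3=0.$$

In a turn layer, the difference is at least $4JMr_1$ plus a vector $\langle x_1,x_2,x_3\rangle$ with all $|x_i|\le M$. Since $r_1+r_2+r_3=(\lambda,\lambda,\lambda)$, every entry is at least

$$4JM\lambda/6-\lambda M\ge10W.$$

It remains to check that the gates are constant on blocks.

* On every layer with direction $r_1$, and on the layer before it, coordinates 2 and 3 sum to zero.
* On lane $b$ of a first turn, and of the layer before it, coordinates 1 and 3 sum to $4bJM$.
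* On lane $b$ of a second turn, and of the layer before it, coordinates 1 and 2 sum to $4bJM+\kappa_b$.

**Conditions (B2) and (B3).** Given $y$ in lane $b$, take any $y'$ in lane $b$ of the next layer. The three observations above show that their gate values agree.

On lane $b$ of a layer with index $i$, the quantity $s(y)/\lambda$ is within $10M$ of $4biM$. Consecutive layers have indices differing by at most one. Hence $|s(y')-s(y)|\le28\lambda M\le W$. Condition (B3) is immediate.

There are $O(H)$ layers and $T=O(M)$, so Lemma 4 gives an instance of the stated size.

**The optimum.** Consider a route. Between two base layers it passes through a meter or a switch.

In a switch entered with value $v$, the spread steps preserve $v$. The last spread layer places the route in a lane $b$ with $v\in X_b$. The turns preserve the first coordinate, which determines both $b$ and $v$. The gather steps preserve the second coordinate, now equal to $\kappa_b-v$. So the switch applies one of the stage's three maps.

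A meter preserves $v$, and its excesses are

$$\lambda(v-10M),\qquad\lambda(v+10M),\qquad-2\lambda v.$$

Every route thus describes a walk. Its two meters force $\mathrm{obj}\ge\lambda(20M+|v_0-v_H|)$.

Conversely, a walk gives a route that stays in one lane throughout each switch. Apart from the first two excesses of each meter, all excesses of this route lie in $[-9\lambda M,9\lambda M]$. Its binning therefore has objective exactly $\lambda(20M+|v_0-v_H|)$.

This value is at most $21\lambda M\le W$. Both claims now follow from Lemma 4. ∎

### 4.3 Extension to four groups

A fourth group lets a constant number of buckets implement a relation with many shifts. We state the construction for joins of tables.

A *table* is a nonempty list of rows $\rho=(\mathrm{in},\mathrm{out},\mathrm{lo},\mathrm{hi})$ of nonnegative integers. Its *variation* is $\sum_{j\ge1}(1+\|\rho_j-\rho_{j-1}\|_1)$, where $\rho_0=0$.

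A *join result* of $H$ tables selects one row from each, with every out value equal to the next in value. Its *gap* is $\max\mathrm{lo}-\min\mathrm{hi}$ over the selected rows. The gap is at most zero exactly when their intervals $[\mathrm{lo},\mathrm{hi}]$ share a point.

**Lemma 6.** Given $H$ tables of variation at most an integer $V$, we can build in $\tilde O(HV)$ time a four-group instance with $k=8H$ and $V\le n=O(HV)$ such that:

* if join results exist and their least gap is Γ, then $\mathrm{OPT}=\lambda(6\lambda V+\Gamma)$;
* if none exists, then $\mathrm{OPT}>\lambda(6\lambda V+V)$.

*Proof.* **Coordinates.** Put

$$f=[1,-1,0,0],\quad f'=[-1,0,1,0],\quad g=[1,-1,3,-3],\quad g'=[-1,-3,1,3].$$

Since $\varepsilon<1/12$, their entries are integers between 1 and λ. We pair the direction $f$ with the gate $z_{12}$, which vanishes on $f,g,g'$. We pair $f'$ with $z_{31}$, which vanishes on $f',g,g'$.

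For $\tau\ge4\max\{|u|,|u'|\}$, we claim that

$$\tau f+ug+u'g'\in K\iff u'=0,\qquad\quad \tau f'+ug+u'g'\in K\iff u=0.\tag{3}$$

If the first vector lies in $K$, then (G1) applied to group 1 gives $\tau+u-u'=\tau+u+u'$. If the second does, then (G1) applied to group 3 gives $\tau+3u+u'=\tau+u+u'$. This proves necessity.

When $u'=0$, the first vector has size $\lambda(\tau+u)$ and deviates from equal counts by $\lambda\varepsilon(\tau+u,-\tau-u,3u,-3u)$. It lies in $K$ because $3|u|\le\tau+u$. When $u=0$, the second vector deviates by $\lambda\varepsilon(-\tau-u',-3u',\tau+u',3u')$, and the same argument applies. This proves (3).

**Layers.** Put $D=3\lambda V$ and $W=7\lambda^2V$. Label row $j$ of a table by

$$\alpha=\lambda\sum_{1\le j'\le j}\big(1+\|\rho_{j'}-\rho_{j'-1}\|_1\big)\le\lambda V.$$

Each table contributes four layers, each a single block with one element per row:

$$\alpha g+\mathrm{in}\,g',\qquad \alpha g+(\mathrm{in}+\mathrm{hi})g'-Df',\qquad \alpha g+(\mathrm{in}+\mathrm{hi}+\mathrm{lo})g',\qquad \alpha g+\mathrm{out}\,g'.$$

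Steps within a table use $f'$. Steps between tables use $f$.

From one row to the next, α grows by more than λ times the absolute change in the coefficient of $g'$. Each layer is therefore totally ordered. Each step's gate vanishes on both of its layers. The fields of a row sum to at most $V$, so $s(y)\in[-3\lambda^2V,2\lambda^2V]$ throughout. This verifies (B1)–(B3), and $T=O(V)$.

**The optimum.** Since $T-D\ge4\lambda V$, statement (3) applies to every step. A step within a table must preserve α, and hence the row. A step between tables must match out with in. Routes are thus exactly join results.

The first two steps within a table have excesses $\lambda(\mathrm{hi}-D)\le-2\lambda^2V$ and $\lambda(\mathrm{lo}+D)\ge3\lambda^2V$. All other excesses lie in $[-2\lambda^2V,2\lambda^2V]$. So the binning of a route has objective $\lambda(2D+\text{gap})\le W$, and its extreme sizes occur among its first $4H$ buckets. Lemma 4 completes the proof. ∎

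## 5 Lower Bounds

We first express a sparse graph through relations with few shifts, and then apply Lemmas 5 and 6.

### 5.1 Step 1: Routing a sparse relation

Let $M=2^r$ with $r\ge1$. Every permutation of $\{0,\dots,M-1\}$ is a product of $2r-1$ permutations, each of which can alter only one fixed bit. The factors can be found in $O(Mr)$ time [7, 8]. Each factor has at most three shifts.

The following extension uses the standard idea behind generalized connection networks [9].

**Lemma 7.** A nonempty relation on $\{0,\dots,M-1\}$ with at most $M$ pairs is a composition of at most $10r$ nonempty relations on the same set, each with at most three shifts. They can be found in $\tilde O(M)$ time.

*Proof.* Number the pairs $0,\dots,e-1$. The relation is the inverse of the map from a pair's number to its first entry, followed by the map to its second entry. Inversion preserves the number of shifts. It therefore suffices to express any function on $\{0,\dots,e-1\}$ by $5r$ relations.

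After permuting its domain and its codomain, such a function becomes a map φ with $\varphi(0)=0$ and increments in $\{0,1\}$. The two permutations use $4r-2$ relations. Both $\varphi(i)$ and $i-\varphi(i)$ are nondecreasing. Define

$$\varphi_j(i)=\varphi(i)+2^j\left\lfloor\frac{i-\varphi(i)}{2^j}\right\rfloor.$$

Then $\varphi_0$ is the identity, $\varphi_r=\varphi$, and $\varphi_j(i)-\varphi_{j+1}(i)\in\{0,2^j\}$.

Both summands of $\varphi_j$ are nondecreasing. So if $\varphi_j(i)=\varphi_j(i')$, both summands agree, and hence $\varphi_{j+1}(i)=\varphi_{j+1}(i')$. The pairs $(\varphi_j(i),\varphi_{j+1}(i))$ therefore form a partial function with at most two shifts. These $r$ functions compose to φ. ∎

### 5.2 Step 2: Detecting cycles

**Theorem 8.** Assume the k-Cycle Hypothesis, and fix $0<\gamma\le1$ and $\delta>0$.

**(a)** For three groups and any fixed rational $0<\varepsilon<1/6$, Problem 1 has no $(1+n^{-\gamma})$-approximation in $k^{O(1)}n^{1+\gamma-\delta}$ time. The hard instances have $k=O(\log n)$.

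**(b)** For four groups and any fixed rational $0<\varepsilon<1/12$, there is a constant $k$ for which Problem 1 has no $(1+n^{-\gamma})$-approximation in $O(n^{1+\gamma-\delta})$ time.

Both statements hold for distinct attribute values and equal group sizes. Taking $\gamma=1$ gives the lower bounds for exact optimization.

*Proof.* Decreasing δ only strengthens the statements, so assume $\delta\le\gamma$. Let $h$ be the cycle length that the hypothesis supplies for $\delta/3$. We show that either algorithm would detect an $h$-cycle in $\tilde O(m^{2-\delta/2})$ time, a contradiction.

Take a layered graph without isolated vertices. Let $M$ be the least power of two that is at least $2m$.

**Batches.** Let $R\le M$ be a power of two, chosen below. Divide $V_0$ into at most $M/R$ batches of at most $R$ vertices.

For one batch, delete the rest of $V_0$, and label the batch by distinct multiples of $M/R$ in $\{0,\dots,M-1\}$. Label each other $V_i$ injectively in the same set. The edges now form $h$ relations, leading from the batch back to the batch.

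If an $h$-cycle meets the batch, some walk has gap zero. Otherwise, every walk has gap at least $M/R$. By Lemma 7, we can replace the relations by at most $10h\log_2M$ relations with at most three shifts each. If any relation here or below is empty, there is no walk, and we skip the batch.

**Three groups.** Lemma 5 gives an instance with $k=O(\log M)$ and $n=O(M\log M)$. Put $S=20$.

**Four groups.** Put $\theta=\delta/6$ and $d=\lceil\theta\log_3M\rceil$. Compose the relations in consecutive runs of $d$, which takes $\tilde O(3^dM)$ time. Each resulting relation has at most $3^d$ shifts. Pad with identity relations to obtain exactly $H=\lceil16h/\theta\rceil+1$ relations.

Turn each pair $(v,v')$ into a row with $\mathrm{in}=v$ and $\mathrm{out}=v'$. Give it the interval $[v,v]$ in the first table, $[v',v']$ in the last table, and $[0,M]$ elsewhere. Join results then correspond to walks and have the same gaps.

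Order each table by shift and then by $v$. For one shift there are at most $M$ rows, and every field is monotone. The variation is therefore at most $V=10\cdot3^dM$. Lemma 6 gives an instance with constant $k=8H$ and $n=O(M^{1+\theta})$. Put $S=6\lambda V/M=O(M^\theta)$.

**Reading the answer.** In both constructions $n\ge M$. If a cycle meets the batch, then $\mathrm{OPT}=\lambda MS$. Otherwise,

$$\mathrm{OPT}\ge\lambda MS\left(1+\frac1{RS}\right).$$

Let $R$ be the largest power of two below $M^\gamma/S$. For large $m$ we have $1\le R\le M$, since $\theta<\gamma$. Moreover $n^{-\gamma}\le M^{-\gamma}<1/(RS)$. So a $(1+n^{-\gamma})$-approximation distinguishes the two cases. If it is randomized, we repeat it $O(\log m)$ times.

**Running time.** There are $O(SM^{1-\gamma})$ batches, and each instance is built in $\tilde O(n)$ time. For three groups, the total time is $\tilde O(M^{2-\delta})$. For four groups, it is

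$$\tilde O\big(M^{\theta+1-\gamma}\,M^{(1+\theta)(1+\gamma-\delta)}\big)\le\tilde O(M^{2-\delta+3\theta})=\tilde O(M^{2-\delta/2}).\qquad∎$$

With $\eta=n^{-\gamma}$, Theorem 2 takes $\tilde O(kn^{1+\gamma})$ time. The upper and lower bounds therefore have the same exponent of $n$.

### 5.3 A fixed number of buckets

In Theorem 8(b), the number of buckets depends on δ. The next reduction uses a single value of $k$ and needs no hypothesis.

**Theorem 9.** Fix a rational $0<\varepsilon<1/12$. Detecting a 4-clique in an $N$-vertex graph reduces in $\tilde O(N^2)$ time to one instance of Problem 1 with four groups, $k=56$ and $n=O(N^2)$.

*Proof.* Number the vertices $0,\dots,N-1$, and assume there is an edge. Build seven tables. Each has one row per ordered pair $(u,v)$ of adjacent vertices, in lexicographic order.

| Tables | in | out | $[\mathrm{lo},\mathrm{hi}]$ |
|---|---|---|---|
| 1, 7 | $v$ | $v$ | $[uN+v,\ uN+v]$ |
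| 2, 4, 6 | $u$ | $v$ | $[0,\ N^2]$ |
| 3, 5 | $v$ | $v$ | $[uN,\ uN+N-1]$ |

Each table has variation $O(N^2)$.

In a join result, the even tables select a walk $v_0,v_1,v_2,v_3$ in the graph. The odd tables select a neighbor $u_i$ of each $v_i$. The intervals share a point exactly when $u_0=u_1=u_2=u_3$ and $v_0=v_3$. Such a selection is a triangle together with a common neighbor of its vertices, that is, a 4-clique.

By Lemma 6 with $H=7$, the graph has a 4-clique exactly when $\mathrm{OPT}\le6\lambda^2V$. ∎

An $O(n^{2-\delta})$-time *combinatorial* algorithm for this case (informally, one that avoids fast matrix multiplication) would refute the combinatorial clique hypothesis [3, Hypothesis 1.3]. Any $O(n^{3/2-\delta})$-time algorithm would detect 4-cliques in truly subcubic time. The matrix multiplication method of [12] does not achieve this even if the exponent of matrix multiplication is 2.

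## 6 Discussions

### 6.1 Choosing the Objective

The algorithms of [1] target the size difference, while its experiments report the price of fairness. These two measures have different complexity under the k-Cycle Hypothesis. With four groups and a sufficiently large constant $k$, the first needs nearly quadratic time (Theorem 8), and the second needs only near-linear time (Theorem 3). A publisher who is content with either measure can optimize the second exactly.

### 6.2 Guarantees of the Earlier Algorithms

We do not use the algorithms of [1], because two guarantees stated in its extended version fail.

First, its dynamic programs keep only the most even solution for each prefix and bucket count. On Example 1 this gives 32, although the optimum is 30.

Second, its divide-and-conquer routine can reject a feasible instance, contrary to its Theorem 4. Take `RBRBRBRRRBBB` with $k=4$ and $\varepsilon=0$. The routine cuts at 6 and then cannot split the right half. Yet the boundaries 2, 4 and 6 are valid. The local search starts from this routine and inherits the failure.

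Theorem 2 supplies a correct exact algorithm in $\tilde O(n^2)$ time.

### 6.3 Problem Scope and Limitations

Theorem 8 is conditional, although the reductions behind it are not. Our lower bounds do not cover two groups, $\varepsilon=0$, or three groups with constant $k$. They concern worst-case inputs. When $k\cdot\mathrm{OPT}=O(\sqrt n)$, Theorem 2 finds the exact optimum in near-linear time.

We do not prove that the factor $k$ in the approximation time is necessary. The logarithmic factors grow with the number of groups, and we have not evaluated the algorithms experimentally.

## 7 Related Work

**Fair binning.** Problem 1 and the price of fairness are due to Asudeh et al. [1]. Rathod et al. [14] apply their divide-and-conquer routine to mortgage data. FairHash [13] obtains group parity by changing the ordering or allowing a bucket to consist of several intervals. Locally fair partitioning [15] divides a colored sequence into intervals under a different fairness notion. We know of no earlier superlinear lower bound for Problem 1.

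**Balanced optimization.** Minimizing the difference between the largest and smallest cost was studied by Martello et al. [6]. Section 3 combines their threshold approach with rounding, range trees [5], and the standard conversion of ratio constraints into comparisons of prefix sums. Bárány and Grinberg [16] study balanced partitions of a sequence without group constraints.

**Fine-grained complexity.** The k-Cycle Hypothesis was formulated by Ancona et al. [2]. Lincoln et al. [3] relate cycle detection to clique problems. Probst Gutenberg et al. [10] encode the start of a cycle in edge weights to obtain lower bounds for dynamic shortest paths, and our meters serve a similar purpose. The tables in Theorem 9 resemble the clique reductions of Jin and Xu [11] for dynamic problems. The routing tools are classical [7, 8, 9]. The new ingredient is Section 4, which realizes these structures in a string over three or four letters using only bucket shares and bucket sizes.

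## 8 Conclusion

Under the k-Cycle Hypothesis, optimal ε-biased binning requires essentially quadratic time with three groups, a small fixed tolerance and logarithmically many buckets. For any constant number of groups, a $(1+\eta)$-approximation takes $\tilde O(nk/\eta)$ time, and the same hypothesis makes this trade-off between $n$ and η tight for three groups. Whether three groups already give the lower bound with a constant number of buckets remains open.
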